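\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{mainresult}{Main Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\cw}{\mathrm{cw}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\astar}{\alpha^{\star}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{Complements Multiply the Interaction\\ That Combinatorial Auctions Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
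Assadi (EC 2017) proved that $r$ rounds of polynomial communication cannot approximate the optimal welfare of an auction with XOS bidders and $m$ items within a factor much better than $m^{1/(2r+1)}/r$. We ask how far this bound can be raised, both for XOS bidders and for bidders whose complementarities involve at most $d$ items. The latter form the class MPH-$d$, whose first level is XOS.

Fix $d$ and $\eps>0$, and suppose that values have polynomially many bits. As a function of the number $n$ of bidders, the best ratio for approximating the value of the optimal welfare with polynomial communication is
\[
\Theta\big(n^{d/(2r)}/\sqrt r\,\big)\qquad\text{for all }\ d\le r\le (d-\eps)\tfrac{\ln n}{\ln\ln n},
\]
and it is constant for $r\ge(d+\eps)\frac{\ln n}{\ln\ln n}$. The lower bound uses polynomially many items if $d$ divides $r$, and $n^{O(\log\log n)}$ items otherwise. The matching protocol also finds an allocation, and the threshold for a constant ratio is the same for that problem. In particular, for $\mathrm{poly}(m)$ XOS bidders, Assadi's $\Omega(\log m/\log\log m)$ bound on the rounds needed for a constant ratio is asymptotically optimal.
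\end{abstract}

\section{Introduction}

A combinatorial auction has a set $M$ of $m$ items and $n$ bidders, each with a private valuation $v_i:2^M\to\mathbb R_+$. The welfare of an allocation of disjoint bundles $S_1,\dots,S_n$ is $\sum_i v_i(S_i)$. Valuations may take exponentially many bits to describe, so they cannot simply be reported to a planner. Dobzinski, Nisan and Oren~\cite{DNO} asked how much \emph{interaction} is needed to approach the optimal welfare with only $\mathrm{poly}(m,n)$ bits. In their model all bidders write on a public blackboard at once, and this is repeated for $r$ rounds.

For subadditive bidders they obtained the ratio $\widetilde O(r\,m^{1/(r+1)})$, and they proved a polynomial lower bound for one round. Assadi~\cite{Assadi} gave a lower bound for many rounds. He showed that for $r=o(\log m/\log\log m)$, approximating the value of the optimal welfare within $\frac1r m^{(1-\eps)/(2r+1)}$ takes $\exp(m^{\Omega(\eps/r)})$ bits, even for XOS bidders. In terms of the number of bidders, his ratio is roughly $n^{1/(2r)}/r$. Hence a constant ratio needs $\Omega(\log m/\log\log m)$ rounds.

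These results concern valuations without complements. With unlimited interaction, small complements do little harm: Feige et al.~\cite{MPH} obtain the ratio $d+1$ for the class MPH-$d$, in which value is created by groups of at most $d$ items. Since MPH-$1$ is XOS, Assadi's lower bound holds for every $d$. We know of no stronger bound for larger $d$. This leaves two questions. How much more interaction do complements require? And is Assadi's bound the right one for the XOS valuations that it uses?

\subsection{Our Results and Techniques}

Both questions are answered by the quantity
\[
\astar:=\frac{n^{d/(2r)}}{\sqrt r}.
\]

\begin{mdframed}
\begin{mainresult}
Fix $d\ge1$ and $\eps>0$. Consider $r$-round protocols with polynomial communication that approximate the value of the optimal welfare for $n$ bidders with MPH-$d$ valuations of polynomial bit length. In the worst case over the number of items, the best ratio is
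\[
\Theta(\astar)\ \text{ if }\ d\le r\le(d-\eps)\frac{\ln n}{\ln\ln n},
\qquad\qquad
O(1)\ \text{ if }\ r\ge(d+\eps)\frac{\ln n}{\ln\ln n}.
\]
\end{mainresult}
\end{mdframed}

Thus, in the first range, $r$ rounds with complements of size $d$ are worth $r/d$ rounds without complements. The lower bound holds for randomized protocols. It uses $\mathrm{poly}(n)$ items when $d$ divides $r$, and $n^{O(\log\log n)}$ items in general. With $\mathrm{poly}(n)$ items it always holds up to a factor $e^{O(\sqrt{\log n})}$, so the exponent $d/(2r)$ is optimal there too for every constant $r\ge d$. The hidden constants depend only polynomially on $d$.

Our protocol also outputs an allocation that meets the guarantee in expectation. For markets with $n\le m$, we deduce that the number of rounds needed for a constant ratio has a sharp threshold at $d\ln m/\ln\ln m$, for the value and the allocation alike (Corollary~\ref{cor:threshold}). For $d=1$, our lower bound in terms of $m$ replaces Assadi's factor $1/r$ by $\Omega(1/\sqrt r)$, and his $\exp(m^{\Omega(\eps/r)})$ by $\exp(\Omega(m^{\eps}))$ (Corollary~\ref{cor:m}).

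The formula for $\astar$ can be read as a budget. Identifying the rightful owners of $d$ complementary items removes an uncertainty of $n^d$. A round that fails to achieve the ratio $\alpha$ reduces this uncertainty by a factor of about $r\alpha^2$. The equation $(r\alpha^2)^r=n^d$ gives $\alpha=\astar$.

\paragraph{The lower bound.} As in~\cite{Assadi}, every bidder holds exponentially many nested candidates, of which only one is useful, and each round exposes one level of the nesting. We reuse the round elimination argument of that paper, which builds on Alon, Nisan, Raz and Weinstein~\cite{ANRW}. The new part is the encoding. We use $d$ blocks of items, and a bidder profits only from tuples with one item in each block. A mistake in a single block then destroys the tuple, so each block has to store only $r/d$ levels. If $d$ does not divide $r$, some levels must straddle two blocks. We use Ruzsa--Szemer\'edi graphs to divide a level between two blocks in any proportion, with no loss in the exponent.

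\paragraph{The upper bound.} Each bidder holds a public share of each item, and we track the shares of the optimal owners. Shares move towards the bidders who demand the item, as in proportional response dynamics~\cite{WZ,BDX}. This alone gains a factor of about $\alpha$ per round. A second factor $\alpha$ comes from bids on single items that would complete a tuple. The remaining factor $r$ comes from accumulating tentative sales over all rounds, by a local-ratio argument in the style of~\cite{PS}. Different items of a tuple may earn different parts of this gain. Each bidder therefore chooses her demand as a fixed point, which lets us account for the full gain whatever her optimal bundle is.

\subsection{Other Related Work}

For matching markets with short messages, round lower bounds were proved in~\cite{ANRW} and strengthened by Braverman and Oshman~\cite{BO}. Mehra, Mukhopadhyay and Shah~\cite{MMS} recently studied matching with $r$ rounds of $O(n)$ demand queries. They place the ratio between $\Omega(n^{1/(2r)}/r)$ and $O(n^{1/(r+1)}/r)$, and show that a constant ratio takes $\Theta(\log n/\log\log n)$ rounds. The idea of saving a $\log\log n$ factor by accumulating progress appears there, and earlier in distributed vertex cover~\cite{BCS}.

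For two XOS bidders, Braverman, Mao and Weinberg~\cite{BMW} showed that finding an allocation in one round can be easier than estimating its value. Their bidders report a well-spread collection of clauses, an idea that our fixed point extends. Ruzsa--Szemer\'edi graphs~\cite{RS,FLN} are a standard tool in communication lower bounds for matching~\cite{GKK,AKL}. There the edges represent possible matches, while here they represent the complementarities of a single bidder.

\section{Preliminaries}

\paragraph{Notation.} We write $[a]=\{1,\dots,a\}$, $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. The symbol $\sqcup$ denotes a disjoint union.

\paragraph{Codes.} We need exponentially many words that rarely agree.

\begin{lemma}\label{lem:code}
Let $k,q\ge1$ and $p=\lceil e^{k/(3q)}\rceil$. For every $q'\in[q]$ there is a map $\cw_{q'}:[p]\times[k]\to[q']$ such that, for all $j\ne j'$, at most $2k/q'$ indices $c$ satisfy $\cw_{q'}(j,c)=\cw_{q'}(j',c)$.
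\end{lemma}
\begin{proof}
By the Chernoff bound, a random word in $[q']^k$ agrees with a given word in more than $2k/q'$ places with probability at most $e^{-k/(3q')}\le e^{-k/(3q)}$. So any list of fewer than $p$ words can be extended.
\end{proof}

\paragraph{Ruzsa--Szemer\'edi graphs.} A \emph{$(q,\gamma,L)$-graph} consists of matchings $\cM_1,\dots,\cM_q$ between two sets of $L$ vertices. Each matching has $\gamma L$ edges, and for $x'\neq x$ no edge of $\cM_{x'}$ has both endpoints covered by $\cM_x$. The first construction below is a version of that of Fischer et al.~\cite{FLN}. The second is due to Ruzsa and Szemer\'edi~\cite{RS}.

\begin{lemma}\label{lem:rs}
For $q\ge16$ there are $(q,\gamma,L)$-graphs with (i) $\gamma=1/4$ and $L=q^{O(\log\log q)}$, and with (ii) $\gamma=e^{-O(\sqrt{\log q})}$ and $L=3q$.
\end{lemma}
\begin{proof}
(i) Let $D$ be the least even integer that is at least $8\ln(2q)$. By Hoeffding's inequality we can greedily choose $\xi_1,\dots,\xi_q\in\{\pm1\}^D$ with pairwise inner products in $[-D/2,D/2]$. Both sides are $\mathbb Z_{2D}^D$. Let $\cM_x$ join $u$ to $u+\xi_x$ whenever $\langle \xi_x,u\rangle\in[0,D/2)$ modulo $2D$. Its right endpoints have inner product with $\xi_x$ in $[D,3D/2)$. An edge of another matching that starts at a left endpoint of $\cM_x$ ends at inner product in $[-D/2,D)$. These two intervals are disjoint modulo $2D$.

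(ii) Behrend~\cite{Behrend} gives a set $Z\subseteq[q]$ of size $qe^{-O(\sqrt{\log q})}$ without nontrivial three-term progressions. Let $\cM_x=\{(x+a,x+2a):a\in Z\}$. If $x'+a'=x+a$ and $x'+2a'=x+2a''$ with $a,a',a''\in Z$, then $a+a'=2a''$. Hence $a=a'$ and $x=x'$.
\end{proof}

\subsection{Combinatorial Auctions}

A \emph{clause} $h$ of rank $d$ gives a weight $h_e\ge0$ to each nonempty set $e\subseteq M$ of at most $d$ items. Sets of positive weight are its \emph{hyperedges}. We write
\[
h(S)=\sum_{e\subseteq S}h_e,\qquad |h|=h(M),\qquad \deg_h(j)=\sum_{e\ni j}h_e,\qquad \supp(h)=\{j:\deg_h(j)>0\}.
\]
Note that $\sum_j\deg_h(j)\le d|h|$. A valuation is \emph{MPH-$d$} if it is a pointwise maximum of clauses of rank $d$~\cite{MPH}. The optimal welfare is denoted by $\sw$.

For the protocol we assume that the weights are integers and that $v_i(M)\le2^B$ for a known $B=\mathrm{poly}(m,n)$. After scaling, our hard instances satisfy this with $B=O(d\log m)$.

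\subsection{Communication Model}\label{sec:model}

In each round, every bidder $i$ writes $\ell_i$ bits on the blackboard. They may depend on her valuation, on earlier rounds, and on public and private coins. The \emph{cost} of the protocol is $\sum_i\ell_i$. Computation is unrestricted. After $r$ rounds a referee, who sees only the blackboard and the public coins, produces the output. An \emph{$\alpha$-approximation} outputs a number in $[\sw/\alpha,\sw]$ with probability at least $2/3$.

Suppose that an $r$-round protocol finds an allocation of expected welfare at least $\sw/\alpha$. Each run then reaches $\sw/(2\alpha)$ with probability at least $1/(2\alpha)$. We can make $O(\alpha)$ runs in parallel and ask the bidders for their values, which gives an $(r+1)$-round $2\alpha$-approximation. So our lower bounds apply to allocation with the loss of one round.

\subsection{Tools from Information Theory}

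We write $\HH$ for entropy and $\II$ for mutual information, both in bits. We use subadditivity of entropy and two other standard facts~\cite{CT}. If $Y_1,\dots,Y_p$ are independent, then $\sum_j\II(Y_j;\Pi)\le\HH(\Pi)$. By Pinsker's inequality, the joint law of $(X,Y)$ is within total variation distance $\sqrt{\II(X;Y)}$ of the product of its marginals.

\section{Warm Up: A Lower Bound with Whole Levels}\label{sec:warm}

We begin with a construction in which every level is stored in one block. It already gives the ratio $\Omega(\astar)$ when $d$ divides $r$, and it uses few items.

\begin{theorem}\label{thm:warm}
Let $d,r,q,k$ be positive integers, $n\ge(rq^2)^{\lceil r/d\rceil}$ and $m\ge6dnk$. For $n$ MPH-$d$ bidders and $m$ items, every $r$-round $\alpha$-approximation with $\alpha<q/8$ has cost at least $e^{k/(3q)}/(36r^2)$.
\end{theorem}

In terms of the number of items, this reads as follows.

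\begin{corollary}\label{cor:m}
Fix $\eps\in(0,1)$ and let $\ell=\lceil r/d\rceil$. An $r$-round protocol of cost $\exp(o(m^\eps))$ that works for every number $n\le m$ of MPH-$d$ bidders has ratio $\Omega\big(r^{-1/2}(m^{1-\eps}/d)^{1/(2\ell+1)}\big)$.
\end{corollary}
\begin{proof}
Take $q=\lfloor r^{-1/2}(m^{1-\eps}/(12d))^{1/(2\ell+1)}\rfloor$, $n=(rq^2)^\ell$ and $k=q\lceil m^\eps\rceil$. We may assume $q\ge1$, so $r\le m$. Since $6dnk\le m$, Theorem~\ref{thm:warm} applies.
\end{proof}

\subsection{A Hard Input Distribution}

We first separate the information structure of Assadi's distribution from the auction. A \emph{level distribution} is a joint law of a \emph{pointer} $J$ and of \emph{labels} $\Phi_1,\dots,\Phi_n$ from finite sets. We require that $J$ is uniform on $[p]$ and that each single $\Phi_i$ is independent of $J$. Together the labels may reveal $J$.

Given $r$ level distributions, the \emph{path distribution} is defined as follows. Independently draw $(J_s,\Phi_{s,1},\dots,\Phi_{s,n})$ from the $s$-th one, for each $s\in[r]$, and draw a uniform bit $\theta$. Bidder $i$ receives a labelled complete $p$-ary tree of depth $r$.
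\begin{itemize}
\item The node $(J_1,\dots,J_{s-1})$ has label $\Phi_{s,i}$, and the \emph{special leaf} $(J_1,\dots,J_r)$ has label $\theta$.
\item Every other node of depth $s-1$ has a fresh label with the marginal law of $\Phi_{s,i}$, and every other leaf has a fresh uniform bit. Fresh labels are independent of everything else.
\end{itemize}
The labels in any one tree are thus mutually independent, and independent of the path.

In the auction, each leaf describes a clause. Items are words, with one letter for each level stored in their block. Following the pointer at a level produces letters that are private to a group of bidders. Leaving the path mostly produces letters from a small pool shared by everyone. Take $p$ and $\cw_q$ from Lemma~\ref{lem:code}, and let $g=rq^2$.

\begin{mdframed}
\textbf{Distribution $\cD_{\rm whole}$.}
\begin{enumerate}
\item Partition the levels $[r]$ into sets $I_1,\dots,I_d$ of size at most $\lceil r/d\rceil$. For each \emph{block} $b\in[d]$, let $g_{0,b}=\lceil n/g^{|I_b|}\rceil$. Give the bidders $i$ distinct addresses $(i_{0,b},(i_s)_{s\in I_b})\in[g_{0,b}]\times[g]^{I_b}$.
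\item Let $\Sigma$ be an alphabet of $g+q-1$ letters. The items are the tuples $(b,c,a_0,(a_s)_{s\in I_b})$ with a \emph{column} $c\in[k]$, a digit $a_0\in[g_{0,b}]$ and letters $a_s\in\Sigma$.
\item At level $s$, draw $J_s$. For each column $c$, let $u^\star=\cw_q(J_s,c)$ and draw an independent uniform bijection $\sigma:[g]\sqcup([q]\setminus\{u^\star\})\to\Sigma$. The images of $[g]$ are \emph{private}, and the other letters are \emph{shared}. The label of bidder $i$ contains the injection $\phi_{s,c}:[q]\to\Sigma$ that maps $u^\star$ to $\sigma(i_s)$ and every other $u$ to $\sigma(u)$.
\item Draw the trees from the resulting path distribution. A leaf $\omega\in[p]^r$ of bidder $i$ defines a clause with one hyperedge of weight $1/k$ per column $c$. In block $b$ this hyperedge contains the item
\[
\big(b,\ c,\ i_{0,b},\ (\phi_{s,c}(\cw_q(\omega_s,c)))_{s\in I_b}\big),
\]
where $\phi_{s,c}$ is read from her label at $(\omega_1,\dots,\omega_{s-1})$.
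\item The valuation $v_i$ is the maximum of zero and the clauses of her leaves labelled $1$.
\end{enumerate}
\end{mdframed}

Whatever $J_s$ is, the injections of one bidder are independent and uniform. So Step 3 defines a level distribution. Each block has at most $k\cdot2n\cdot(1+1/r)^r\le6nk$ items, and we add worthless items to reach $m$.

\begin{lemma}\label{lem:gap1}
If $\theta=1$ then $\sw=n$. If $\theta=0$ then $\sw\le8n/q$.
\end{lemma}
\begin{proof}
Every clause has total weight $1$. Each item in a special clause determines the address of its bidder, so the special clauses have disjoint supports. This proves the first claim.

Let $\theta=0$ and fix an allocation. A bidder with positive value attains it at a leaf $\omega$ that is not special. Let $s$ be the first level with $\omega_s\ne J_s$. Her label at $(\omega_1,\dots,\omega_{s-1})$ is the one drawn in Step 3. So in all but $2k/q$ columns, her hyperedge contains an item whose letter at level $s$ is shared. Her value is therefore at most $2/q$, plus $1/k$ for each item she owns that has a shared letter. At each level, the shared letters form at most a fraction $q/g=1/(rq)$ of the alphabet. Hence at most $6nk/q$ items have a shared letter, and the welfare is at most $2n/q+6n/q$.
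\end{proof}

\subsection{The Lower Bound for Path Distributions}

The next lemma is the round elimination argument of~\cite{ANRW,Assadi}, stated for any path distribution. We include its proof.

\begin{lemma}\label{lem:path}
On a path distribution of depth $r$, an $r$-round protocol of cost $C$ guesses $\theta$ with probability at most $\frac12+r\sqrt{C/p}$.
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$ the referee sees nothing. Let $r\ge1$ and, by averaging, let the protocol be deterministic. Put $Z=(J_1,\Phi_{1,1},\dots,\Phi_{1,n})$. Let $Y_{i,j}$ be the $j$-th subtree below the root of bidder $i$, and let $Y_i=Y_{i,J_1}$. Then $Y=(Y_1,\dots,Y_n,\theta)$ follows a path distribution of depth $r-1$ and is independent of $Z$.

Let $\Pi=(\Pi_1,\dots,\Pi_n)$ be the first messages. Given $(Z,Y)$, all remaining subtrees are independent. So the $\Pi_i$ are conditionally independent, and the law of $\Pi_i$ depends only on $(Z,Y_i)$. Thus
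\[
\II(Y;Z,\Pi)=\HH(\Pi\mid Z)-\sum_i\HH(\Pi_i\mid Z,Y_i)\le\sum_i\II(Y_i;\Pi_i\mid Z).
\]
The subtrees $Y_{i,1},\dots,Y_{i,p}$ are independent of each other and of $Z$. The message $\Pi_i$ is a function of these subtrees and of $\Phi_{1,i}$. Since $J_1$ is uniform given $\Phi_{1,i}$,
\[
\II(Y_i;\Pi_i\mid Z)=\frac1p\sum_{j=1}^p\II(Y_{i,j};\Pi_i\mid\Phi_{1,i})\le\frac{\ell_i}p .
\]
Hence $\II(Y;Z,\Pi)\le C/p$.

Now consider the following protocol on an instance of depth $r-1$. The bidders sample $(Z,\Pi)$ with public coins. Bidder $i$ uses her input as $Y_i$. She privately samples her other subtrees conditioned on $(Z,\Pi_i,Y_i)$, choosing them arbitrarily if this condition has probability zero. The bidders then run rounds $2,\dots,r$.

Given $(Z,Y)$, conditioning on $\Pi$ constrains the other subtrees of each bidder separately. So the simulation would be exact if $Y$ and $(Z,\Pi)$ had their true joint law. They are independent instead, which by Pinsker's inequality changes the success probability by at most $\sqrt{C/p}$. The induction hypothesis completes the proof.
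\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Each bidder can compute her valuation from her tree. By Lemma~\ref{lem:gap1}, the protocol then determines $\theta$ with probability at least $2/3$. Lemma~\ref{lem:path} gives $C\ge p/(36r^2)$.
\end{proof}

\section{Main Result, Part I: A Lower Bound for Every $r\ge d$}\label{sec:lower}

The ceiling in Theorem~\ref{thm:warm} can cost a polynomial factor. For $d=2$ and $r=3$, for example, that theorem gives $n^{1/4}$, whereas $\astar=\Theta(n^{1/3})$. We now remove the ceiling.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $r\ge d\ge1$, $n\ge16$ and $\alpha\ge1$. Every $r$-round $\alpha$-approximation for $n$ MPH-$d$ bidders and $m$ items has cost at least $\exp(m^{1/4})$, provided that either
\begin{enumerate}
\item[(i)] $\alpha\le\astar/(400d)$ and $m\ge n^{C\ln\ln n}$, or
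\item[(ii)] $\alpha\le e^{-C\sqrt{\ln n}}\,\astar/d$ and $m\ge n^C$.
\end{enumerate}
\end{theorem}

\subsection{A Hard Input Distribution with Split Levels}

Up to factors of $r$, a level in Section~\ref{sec:warm} uses a factor $q^2$ of the address space of its block. A split level will use $q^{t}$ in a \emph{major} block and $q^{2-t}$ in a \emph{minor} block, where $1\le t<2$. A Ruzsa--Szemer\'edi graph forces almost every wrong hyperedge to use a shared letter in one of the two blocks. Shared major letters are scarce. Shared minor letters are more plentiful, but only a small part of the weight at such an item comes with a private major letter.

Fix a $(q,\gamma,L)$-graph such that
\begin{equation}\label{eq:q}
q\le\gamma\astar/(4d).
\end{equation}
Fix an integer $k$, and take $p$ and the codes from Lemma~\ref{lem:code}. Identify level $s$ with the interval $[2s-2,2s]$, and block $b$ with $[2r(b-1)/d,\,2rb/d]$. Let $I_b$ be the set of levels that overlap block $b$ in positive length. Since $r\ge d$, a level overlaps one or two blocks. Call them its major and minor block, with overlaps $t_s\ge1$ and $2-t_s$. A level that overlaps only one block has no minor block.

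For each $s\in I_b$ we define a domain $\cU_{s,b}$ and an integer $g_{s,b}$. For a pointer $j$ and a column $c$, we also define a random \emph{probe}, which consists of a point $u_{s,b}\in\cU_{s,b}$ for each block $b$ of level $s$.
\begin{itemize}
\item \emph{Whole level.} Let $\cU_{s,b}=[q]$ and $g_{s,b}=rq^2$. The probe is $\cw_q(j,c)$.
\item \emph{Split level}, with major block $b$ and minor block $b'$. Let $q_s=\lceil q^{t_s-1}\rceil\le q$, and
\[
\cU_{s,b}=[L]\times[k]\times[q_s],\quad g_{s,b}=\Big\lceil\frac{rq\,q_s}{\gamma}\Big\rceil,\qquad
\cU_{s,b'}=[L],\quad g_{s,b'}=\Big\lceil\frac{rq}{\gamma q_s}\Big\rceil .
\]
Pick a uniform edge $(x,x')$ of $\cM_{\cw_q(j,c)}$ and an independent uniform $c'\in[k]$. The probe is $u_{s,b}=(x,c',\cw_{q_s}(j,c'))$ and $u_{s,b'}=x'$.
\end{itemize}
In all cases $u_{s,b}$ is uniform on a set $\cA_{s,b}(j,c)\subseteq\cU_{s,b}$, whose size $N_{s,b}$ does not depend on $j$ or $c$. This size is $1$ for a whole level. For a split level it is $\gamma Lk$ in the major block and $\gamma L$ in the minor block. The quantity $f_{s,b}=|\cU_{s,b}|/(g_{s,b}N_{s,b})$ therefore satisfies
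\begin{equation}\label{eq:f}
f_{s,b}\le\frac1{rq}\ \text{ in a major block},\qquad f_{s,b}\le\frac{q_s}{rq}\le\frac1r\ \text{ in a minor block}.
\end{equation}

Let $G_b=\prod_{s\in I_b}g_{s,b}$. A block overlaps at most $r/d$ whole levels and at most two split levels. A split level with overlap $t$ has $g_{s,b}\le4rq^t/\gamma$. Hence
\[
G_b\le r^{r/d}\,(4r/\gamma)^2\,q^{2r/d}\le n .
\]
To check the last step, raise both sides to the power $d/(2r)$. Then use~\eqref{eq:q} and the bound $(4r/\gamma)^{d/r}\le4d/\gamma$, which holds for $r\ge d$.

\begin{mdframed}
\textbf{Distribution $\cD_{\rm split}$.}
\begin{enumerate}
\item For each block $b$, let $g_{0,b}=\lceil n/G_b\rceil$. Give the bidders $i$ distinct addresses $(i_{0,b},(i_{s,b})_{s\in I_b})$ in $[g_{0,b}]\times\prod_{s\in I_b}[g_{s,b}]$.
\item Let $\Sigma_{s,b}$ have $(g_{s,b}-1)N_{s,b}+|\cU_{s,b}|$ letters. The items are the tuples $(b,c,a_0,(a_s)_{s\in I_b})$ with $c\in[k]$, $a_0\in[g_{0,b}]$ and $a_s\in\Sigma_{s,b}$.
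\item At level $s$, draw $J_s$. For each block $b$ of this level and each column $c$, let $\cA=\cA_{s,b}(J_s,c)$ and draw an independent uniform bijection
\[
\sigma:([g_{s,b}]\times\cA)\sqcup(\cU_{s,b}\setminus\cA)\to\Sigma_{s,b}.
\]
The images of the first part are \emph{private}, and the others are \emph{shared}. The label of bidder $i$ contains the injection $\phi_{s,b,c}$ that maps $u\in\cA$ to $\sigma(i_{s,b},u)$ and $u\notin\cA$ to $\sigma(u)$.
\item Draw the trees from the path distribution. A leaf $\omega$ of bidder $i$ defines a random hyperedge as follows. Pick a uniform column $c$, and independently for each level $s$ a probe for $(\omega_s,c)$. In block $b$ take the item
\[
\big(b,\ c,\ i_{0,b},\ (\phi_{s,b,c}(u_{s,b}))_{s\in I_b}\big),
\]
reading $\phi_{s,b,c}$ from her label at $(\omega_1,\dots,\omega_{s-1})$. The clause of $\omega$ weights each hyperedge by its probability.
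\item The valuation $v_i$ is the maximum of zero and the clauses of her leaves labelled $1$.
\end{enumerate}
\end{mdframed}

As before, the injections of one bidder are independent and uniform given $J_s$, so Step 3 defines a level distribution. Put $\beta_b=1/(k\prod_{s\in I_b}N_{s,b})$. The item that a random hyperedge takes in block $b$ is uniform on $1/\beta_b$ items. So in every clause, each item of block $b$ in the support has degree $\beta_b$. By~\eqref{eq:f}, the number of items in block $b$ is at most
\begin{equation}\label{eq:items}
\frac{g_{0,b}G_b}{\beta_b}\prod_{s\in I_b}(1+f_{s,b})\le\frac{6n}{\beta_b}\le6nL^2k^3 .
\end{equation}
At most a fraction $f_{s,b}$ of them have a shared letter at level $s$.

\subsection{The Lower Bound for Distribution $\cD_{\rm split}$}

\begin{lemma}\label{lem:gap2}
If $\theta=1$ then $\sw=n$. If $\theta=0$ then $\sw\le20n/q$.
\end{lemma}
\begin{proof}
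The first claim follows as in Lemma~\ref{lem:gap1}. Let $\theta=0$ and fix an allocation. Consider a bidder whose value is attained at the leaf $\omega$, and let $s$ be the first level with $\omega_s\ne J_s$. Let $b$ be the major block of $s$, and $b'$ its minor block if there is one. We sort the hyperedges inside her bundle by their letters at level $s$.

\emph{All letters are private.} This forces $\cw_q(\omega_s,c)=\cw_q(J_s,c)$. For a split level, the reason is that both endpoints of the probed edge are covered by $\cM_{\cw_q(J_s,c)}$. These hyperedges have total weight at most $2/q$.

\emph{The major letter is shared.} These hyperedges weigh at most $\beta_b$ for each item of block $b$ that she owns with a shared letter at level $s$.

\emph{The major letter is private and the minor letter is shared.} A private major letter requires $\cw_{q_s}(\omega_s,c')=\cw_{q_s}(J_s,c')$. The index $c'$ of level $s$ is uniform and independent of the item chosen in block $b'$. So these hyperedges weigh at most $2\beta_{b'}/q_s$ for each item of block $b'$ that she owns with a shared letter at level $s$.

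We sum over the bidders. Every item has at most one owner, so~\eqref{eq:f} and~\eqref{eq:items} bound the welfare by
\[
\frac{2n}q+\sum_{s\in[r]}\frac{6n}{rq}+\sum_{s\text{ split}}\frac2{q_s}\cdot\frac{6nq_s}{rq}\le\frac{20n}q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In case (i) let $\gamma_0=1/4$. In case (ii) let $\gamma_0=e^{-O(\sqrt{\ln n})}$ be a lower bound on the density in Lemma~\ref{lem:rs}(ii) for all $q\le n$. For large $C$, both cases give $\alpha\le\gamma_0\astar/(100d)$. Let $q=\lfloor\gamma_0\astar/(4d)\rfloor$, so that $q>20\alpha$. Since $\astar\ge1$ and $r\ge d$, we also have $d,r,q\le n$. The corresponding graph of Lemma~\ref{lem:rs} satisfies~\eqref{eq:q}.

Take $k=\lfloor(m/(6dnL^2))^{1/3}\rfloor$. By~\eqref{eq:items} there are at most $m$ items, and we pad with worthless ones. Lemmas~\ref{lem:gap2} and~\ref{lem:path} show that the cost is at least $e^{k/(3q)}/(36r^2)$. For large $C$, the hypothesis on $m$ gives $k\ge m^{0.3}$ and $n\le m^{0.01}$, and this cost exceeds $\exp(m^{1/4})$.
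\end{proof}

\begin{remark}\label{rem:small}
If $r\le d/2$, we can give each level two blocks of its own, with $q_s=1$ and $\gamma=1/4$. Then $G_b=4rq$, so the same proof gives the ratio $\Omega(n/r)$ for $m\ge n^{C\ln\ln n}$. For fixed $d$ this matches the ratio $n$ obtained by selling all items to one bidder.
\end{remark}

\section{Main Result, Part II: A Matching Protocol}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For all $d,r\ge1$ there is an $r$-round protocol of cost $\mathrm{poly}(m,n,B,\log r)$ for MPH-$d$ bidders with integer weights and values at most $2^B$, whose ratio is
\[
O(d^7)\cdot\Big(\astar+\frac{1+\ln r}{1+\ln^+(1/\astar)}\Big).
\]
Its estimate of $\sw$ is deterministic. It also outputs a random allocation whose expected welfare is at least the estimate.
\end{theorem}

\subsection{The Protocol}

We use the parameters
\[
A=(8d)^4\max\{1,\astar\},\qquad K=Ar,\qquad \Gamma=\ln\frac{AK}{5d}-3,\qquad \eta=\frac1{4d},\qquad\delta=\frac1{2rn(m+1)}.
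\]
The blackboard determines \emph{shares} $x_{ij}>0$ with $\sum_ix_{ij}\le1$, a \emph{reserve} $U_i$ for each bidder $i$, and a reserve $Q_j$ for each item $j$. Initially $x_{ij}=1/n$ and all reserves are zero.

Consider one bidder in one round, and drop the index $i$. Let $\cH$ be the finite set of integer clauses of rank $d$ that are pointwise at most her valuation. The reserve of a clause is $R(h)=U+\sum_{j\in\supp(h)}Q_j$ for $h\ne0$, and $R(0)=0$. Given a distribution $y$ on $\cH$, define
\[
w_j=\E_{h\sim y}\deg_h(j),\qquad \lambda_j(h)=\frac{w_j}{x_j\deg_h(j)},\qquad X_u(h)=\{j\in\supp(h):\lambda_j(h)\le u\},
\]
where $\lambda_j(h)$ is defined for $j\in\supp(h)$. Informally, $\lambda_j(h)$ is the factor by which her demand for $j$ exceeds her share. She turns $y$ into two kinds of random request.

\paragraph{Bids.} Draw $h\sim y$ and a uniform $\tau\in(0,1]$. The \emph{bid} consists of the set $X=X_{1/\tau}(h)$ and the numbers
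\[
a_j=\sum_{e:\ j\in e\subseteq X\cup\{j\}}h_e\qquad(j\in M).
\]
Let $z_j(P)=\E(a_j-P)^+$ for $P\ge0$. This function is nonincreasing and at most $w_j$.

\paragraph{Offers.} Draw $h\sim y$, and draw $u\in[1,K]$ with density $1/(4dKu)$. This density has total mass less than $1$, and with the remaining probability no $u$ is drawn. The \emph{offer} is $F=X_u(h)$ if $u$ is drawn and $h(X_u(h))\ge4R(h)$. Otherwise $F=\emptyset$.

\medskip
Both requests respect the shares. An item with $w_j=0$ is never requested. For other items, $\E[\mathbf 1_{j\in\supp(h)}/\lambda_j(h)]=x_j$. Together with $\ln^+(K/\lambda)\le K/\lambda$, this gives
\begin{equation}\label{eq:load}
\Pr[j\in X]\le x_j,\qquad\Pr[j\in F]\le x_j/(4d).
\end{equation}

\paragraph{The choice of $y$.} For $j\in\supp(h)$, and with $b=\deg_h(j)$, let
\[
\rho_j(h)=1+\frac{w_j}{x_jb}+\frac{A\,z_j(b/\sqrt A)}{x_jb}.
\]
This is the bidder's forecast of the factor by which her share of $j$ will grow. Define
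\[
\pi(h)=\sum_{j\in\supp(h)}\deg_h(j)\ln\rho_j(h),\qquad G_y(h)=\Gamma|h|-\pi(h)-8R(h)\ln K .
\]
For each $h$, the law of $X_{1/\tau}(h)$ depends continuously on $y$, and hence so does $G_y(h)$. Apply Brouwer's theorem to the map that sends $y$ to the Euclidean projection of $y+G_y$ onto the simplex. A fixed point satisfies
\begin{equation}\label{eq:fixed}
\E_{h\sim y}G_y(h)=\max_{h\in\cH}G_y(h)\ge G_y(0)=0 .
\end{equation}
The bidder selects such a $y$ by a fixed rule.

Below, a tilde means rounding up to a positive multiple of $\delta$. The \emph{grid} consists of $\delta,2\delta,4\delta,\dots$, up to the first point that is at least $2^B$.

\begin{mdframed}
\textbf{One round of the protocol.}
\begin{enumerate}
\item Each bidder $i$ selects $y_i$ satisfying~\eqref{eq:fixed}. For her offer, let $V_i=\E\,h(F)$ and $V_{ij}=\E\sum_{e:\,j\in e\subseteq F}h_e$. She announces $\tilde V_i$, and $\tilde V_{ij}$, $\tilde w_{ij}$ and $\tilde z_{ij}(P)$ for all items $j$ and grid points $P$.
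\item She also announces one offer and $n$ bids, all sampled independently.
\item For each item $j$, let $W_j=\sum_i\tilde w_{ij}$. Let $P_j$ be the least grid point with $\sum_i\tilde z_{ij}(P_j)\le P_j$. The last grid point always qualifies.
\item Increase $U_i$ by $\tilde V_i$ and $Q_j$ by $\sum_i\tilde V_{ij}$. The new shares are
\[
x'_{ij}=(1-2\eta)x_{ij}+\eta\,\frac{\tilde w_{ij}}{W_j}+\eta\,\frac{\tilde z_{ij}(P_j)}{P_j}.
\]
\end{enumerate}
\end{mdframed}

The new shares are positive and sum to at most $1$ for each item, and the cost is as claimed. The samples in Step 2 do not affect later rounds, so all other quantities are deterministic. We mark the round by a superscript $t$, and put $V=\sum_{t,i}V_i^t$ and $\tilde V=\sum_{t,i}\tilde V_i^t$. Then $V\le\tilde V\le V+1$. The referee outputs
\[
\alg=\max\Big\{\max_iv_i(M),\ \ \frac{\tilde V-1}2,\ \ \max_{t\in[r]}\frac{\sum_jP_j^t-1}{16d^2}\Big\},
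\]
where the values $v_i(M)$ are announced in the first round.

\subsection{The Analysis of the Protocol}

We first show that the estimate can be realized.

\begin{lemma}\label{lem:sound}
The referee can output an allocation of expected welfare at least $\alg$. In particular, $\alg\le\sw$.
\end{lemma}
\begin{proof}
For the first term, give all items to one bidder.

For the second term, consider a hyperedge $e\subseteq F$ of the clause behind an offer of bidder $i$ in round $t$. Call it \emph{spoiled} if $i$ makes a later nonempty offer, or if another offer from round $t$ or later meets $e$. Give each item to a bidder whose offer contains it in the latest round. Every unspoiled hyperedge then goes to its bidder, and the unspoiled hyperedges of one bidder come from a single clause. So the welfare is at least their total weight.

The expected weight of all offered hyperedges is $V$. By~\eqref{eq:load}, a hyperedge is spoiled within its own round with probability at most $d/(4d)=1/4$. Next, condition on a nonempty offer $F$ with clause $h$. The earlier offers are independent of it. The expected earlier weight that it spoils is thus at most the value of $U_i+\sum_{j\in F}Q_j$ at the start of its round, which is at most $R(h)\le h(F)/4$. Hence the expected unspoiled weight is at least $V-V/4-V/4\ge(\tilde V-1)/2$.

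For the third term, fix a round and a number $P\ge0$. Consider one bid of each bidder, and let $\mu=\Pr[\max_ia_{ij}\le P]$. As in the prophet inequality~\cite{SC}, independence gives
\[
\E\max_ia_{ij}\ge(1-\mu)P+\sum_iz_{ij}(P)\Pr[a_{i'j}\le P\text{ for all }i'\ne i]\ge\min\Big\{P,\sum_iz_{ij}(P)\Big\}.
\]
Take $P=P_j/2$. By the minimality of $P_j$, we get $\E\max_ia_{ij}\ge P_j/2-n\delta$. This is trivial if $P_j=\delta$.

To serve bidder $i$, look only at the $i$-th bid of every bidder. Let $h_i$ and $X_i$ be the clause and set behind her own $i$-th bid. Let $Y_i$ be the set of items on which this bid is the highest, with ties broken by index, and put $S_i=X_i\cup Y_i$. The pairs $(h_i,S_i)$ are independent. Since $\sum_i\Pr[j\in Y_i]=1$, inequality~\eqref{eq:load} gives $\sum_i\Pr[j\in S_i]\le2$. Also $h_i(S_i)\ge\frac1d\sum_{j\in Y_i}a_{ij}$, because the sum counts only hyperedges inside $S_i$, each at most $d$ times.

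Activate each bidder independently with probability $1/(4d)$. Give an active bidder the items of $S_i$ that lie in no other active set. Each of her hyperedges inside $S_i$ survives with probability at least $1/2$. The expected welfare is therefore at least
\[
\frac1{8d^2}\sum_j\E\max_ia_{ij}\ge\frac{\sum_jP_j-1}{16d^2}.\qedhere
\]
\end{proof}

Next we show that the forecast $\rho_j$ is met, up to an error controlled by $W_j$ and $P_j$.

\begin{lemma}\label{lem:forecast}
For every bidder, round, $h\in\cH$ and $j\in\supp(h)$, with $b=\deg_h(j)$,
\[
b\ln\rho_j(h)\le b\ln\frac{x_j'}{x_j}+\frac bd+4d\,(W_j+AP_j).
\]
\end{lemma}
\begin{proof}
Drop the index $j$, and let $\chi=1+\frac{\eta w}{xW}+\frac{\eta z(P)}{xP}$. The update rule gives $\chi\le x'/((1-2\eta)x)$, so $\ln\chi\le\ln(x'/x)+1/d$.

If $P\le b/\sqrt A$, then $z(b/\sqrt A)\le z(P)$, and hence
\[
\rho\le\chi\cdot\max\Big\{1,\frac W{\eta b},\frac{AP}{\eta b}\Big\}.
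\]
If $P>b/\sqrt A$, we use $z\le w$ to get
\[
\rho\le(1+A)\,\chi\cdot\max\Big\{1,\frac W{\eta b}\Big\},\qquad\text{where }\ \ln(1+A)\le\sqrt A\le\frac{AP}b .
\]
In both cases $\ln\rho\le\ln\chi+(W+AP)/(\eta b)$.
\end{proof}

The following lemma is the main step. It says that the forecast is about $\ln(AK)$ per unit of weight, unless the bidder can make valuable offers. The most overdemanded item of a hyperedge earns an extra factor $A$ through the bids. This factor is discounted by the probability that the other items are available, and the growth of those other items repays the discount.

\begin{lemma}\label{lem:key}
For every distribution $y$ on $\cH$, with expectations over $h\sim y$,
\[
\E\,\pi(h)\ge(\Gamma+1)\,\E|h|-2\,\E\int_1^Kh(X_u(h))\,\frac{du}u .
\]
\end{lemma}
\begin{proof}
Consider a clause $h$ in the support of $y$. The \emph{top item} of a hyperedge $e$ is an item $j\in e$ with the largest $\lambda_j(h)$, with ties broken by index. Write $\lambda_e$ and $\rho_e$ for $\lambda_j(h)$ and $\rho_j(h)$ at the top item $j$, and put
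\[
s_e=\frac1{\max\big(\{1\}\cup\{\lambda_{j'}(h):j'\in e\setminus\{j\}\}\big)},\qquad
T_e=\frac{A\lambda_e}{5d}\min\Big\{\frac{\lambda_e}K,\frac K{\lambda_e}\Big\},\qquad
\Delta_e=2\ln^+\frac K{\max\{1,\lambda_e\}} .
\]
The hyperedge $e$ counts towards the bid on its top item exactly when $\tau\le s_e$. It lies in $X_u(h)$ exactly when $\lambda_e\le u$, so
\begin{equation}\label{eq:delta}
\sum_eh_e\Delta_e=2\int_1^Kh(X_u(h))\,\frac{du}u .
\end{equation}

\emph{Step 1: a single hyperedge.} We have $\pi(h)=\sum_eh_e\pi_e$, where $\pi_e=\sum_{j\in e}\ln\rho_j(h)\ge0$. We claim that
\begin{equation}\label{eq:edge}
\pi_e\ge\Gamma+3-\Delta_e-\min\{\ln A,\ T_es_e/\rho_e\}.
\end{equation}
If $\lambda_e<1$, then $\Delta_e=2\ln K\ge\Gamma+3$ and there is nothing to prove. Otherwise $\ln T_e=\Gamma+3-\Delta_e$. Since $\rho_j\ge1+\lambda_j$ for every item, we have both
\[
\pi_e\ge\ln\lambda_e\ge\ln T_e-\ln A\qquad\text{and}\qquad\pi_e\ge\ln(\rho_e/s_e)\ge\ln T_e-T_es_e/\rho_e .
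\]
This proves~\eqref{eq:edge}.

\emph{Step 2: discarding small bids.} For each item $j$, consider the hyperedges whose top item is $j$. Discard weight $2\deg_h(j)/\sqrt A$ from them, fractionally and in decreasing order of $s_e$. If they weigh less than this, discard all of them. Let $h'_e$ be the remaining weights. Since $A\ge(8d)^4$ and $\ln A\le4A^{1/4}$,
\begin{equation}\label{eq:discard}
\sum_e(h_e-h'_e)\ln A\le\frac{2d\ln A}{\sqrt A}\,|h|\le|h| .
\end{equation}
Let $\psi_j(h)$ be the sum of $h_e's_e$ over the hyperedges with top item $j$. If any of their remaining weight counts towards $a_j$, then so does all the weight discarded at $j$. Therefore
\begin{equation}\label{eq:psi}
\E_\tau\big(a_j-2\deg_h(j)/\sqrt A\big)^+\ge\psi_j(h).
\end{equation}

\emph{Step 3: averaging over clauses.} Fix an item $j$. Group the clauses that contain $j$ in their support into classes according to $\lfloor\log_2\deg_h(j)\rfloor$. For a class $\mathcal C$, let $\Psi_{\mathcal C}=\E[\psi_j(h)\mathbf 1_{h\in\mathcal C}]$. Classes with $\Psi_{\mathcal C}=0$ contribute nothing below. Degrees within a class differ by a factor less than $2$. So for every $h\in\mathcal C$, inequality~\eqref{eq:psi} gives $z_j(\deg_h(j)/\sqrt A)\ge\Psi_{\mathcal C}$, and hence $\rho_j(h)\ge A\lambda_j(h)\Psi_{\mathcal C}/w_j$. It follows that
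\[
\E\sum_{e\text{ with top item }j}h'_e\frac{T_es_e}{\rho_e}\le\frac{w_j}{5d}\sum_{\mathcal C}\max_{h\in\mathcal C}\min\Big\{\frac{\lambda_j(h)}K,\frac K{\lambda_j(h)}\Big\}\le\frac{w_j}d .
\]
For the last inequality, note that the classes confine $\lambda_j$ to consecutive intervals of ratio $2$. The interval containing $K$ contributes at most $1$, and those on each side of it contribute at most $1+\frac12+\dots=2$. Summing over $j$ gives
\begin{equation}\label{eq:avg}
\E\sum_eh_e'\,T_es_e/\rho_e\le\E|h| .
\end{equation}

Finally, apply~\eqref{eq:edge}, using $\ln A$ on the discarded weight and $T_es_e/\rho_e$ on the remaining weight. By~\eqref{eq:discard} and~\eqref{eq:avg}, these two terms cost at most $2\,\E|h|$ in total. The lemma follows from~\eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a bidder $i$ and a round $t$. Lemma~\ref{lem:key} and the definition of an offer give
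\[
\E\big[G_y(h)+|h|\big]\le2\,\E\int_1^K\big(h(X_u(h))-4R(h)\big)\frac{du}u\le8dK\,V_i^t .
\]
By~\eqref{eq:fixed}, this implies
\begin{equation}\label{eq:both}
\E|h|\le8dK\,V_i^t\qquad\text{and}\qquad G_y(h)\le8dK\,V_i^t\ \text{ for every }h\in\cH .
\end{equation}

Take an optimal allocation. For each bidder, restrict to her bundle a clause that attains its value. This gives clauses $h_i^\star\in\cH_i$ with disjoint supports and $\sum_i|h_i^\star|=\sw$. Summing the second part of~\eqref{eq:both} over bidders and rounds, we get
\[
r\,\Gamma\,\sw\le\sum_{t,i}\pi_i^t(h_i^\star)+8\ln K\sum_{t,i}R_i^t(h_i^\star)+8dKV .
\]
The reserves never total more than $(d+1)V+1$, so $\sum_{t,i}R_i^t(h_i^\star)\le r((d+1)V+1)$.

For the first sum we use Lemma~\ref{lem:forecast}. Every share starts at $1/n$ and is at most $1$ after the last update, so its logarithmic increments sum to at most $\ln n$. The degrees in the optimal clauses total at most $d\cdot\sw$. Therefore
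\[
\sum_{t,i}\pi_i^t(h_i^\star)\le(d\ln n+r)\,\sw+4d\sum_{t,j}\big(W_j^t+AP_j^t\big).
\]
The first part of~\eqref{eq:both} gives $\sum_{t,j}W_j^t\le8d^2KV+1$.

If $\sw=0$ there is nothing to prove. Otherwise $\alg\ge1$, so $V\le3\,\alg$, and $\sum_jP_j^t\le17d^2\,\alg$ for every $t$. We combine these bounds, divide by $r$, and use $K=Ar$:
\[
\Big(\Gamma-1-\frac{d\ln n}r\Big)\,\sw\le O\big(d^3A+d\ln r\big)\cdot\alg .
\]
Since $n^{d/r}=r(\astar)^2$, the coefficient on the left equals
\[
\ln\frac{(8d)^8}{5d}-4+2\ln^+(1/\astar)\ \ge\ 1+\ln^+(1/\astar).
\]
Together with Lemma~\ref{lem:sound}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of the Main Result]
We may assume that $n$ is large. In the first range $\astar\ge(\ln n)^{\Omega(1)}\ge1+\ln r$, so Theorems~\ref{thm:lower}(i) and~\ref{thm:upper} match. In the second range, use only $r=\lfloor(d+\eps)\ln n/\ln\ln n\rfloor$ rounds. Then $n^{d/r}=(\ln n)^{d/(d+\eps)+o(1)}$ and $r=(\ln n)^{1-o(1)}$. So $\astar\le r^{-\Omega(1)}$, and Theorem~\ref{thm:upper} gives a constant ratio.
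\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $d$ and $0<\eps<d$, and consider markets with $n\le m$ MPH-$d$ bidders whose valuations have polynomial bit length. With polynomial communication, $(d+\eps)\ln m/\ln\ln m$ rounds suffice for a constant ratio. With $(d-\eps)\ln m/\ln\ln m$ rounds, the ratio is $(\ln m)^{\Omega(1)}$. Both statements hold for the value and for the allocation.
\end{corollary}
\begin{proof}
The upper bound follows from the preceding calculation, since $n^{d/r}\le m^{d/r}$. For the lower bound let $\kappa=\eps/(3d)$, $q=\lceil(\ln m)^\kappa\rceil$, $k=\lceil\ln^3m\rceil$ and $n=\lfloor m/(6dk)\rfloor$. If $r\le(d-\eps)\ln m/\ln\ln m+1$ and $m$ is large, then
\[
\lceil r/d\rceil\ln(rq^2)\le\big((1-3\kappa)(1+2\kappa)+o(1)\big)\ln m\le\ln n .
\]
By Theorem~\ref{thm:warm}, a ratio below $q/8$ requires cost $\exp(\Omega(\ln^2m))$. The additional round covers the reduction from Section~\ref{sec:model}.
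\end{proof}

\section{Conclusion}

For fixed $d$ and $r\ge d$, we determined the best $r$-round ratio for estimating the welfare of $n$ MPH-$d$ bidders up to a constant factor, outside a window around $d\ln n/\ln\ln n$ rounds. For polynomially many XOS bidders, the modest interaction that Assadi proved necessary for a constant ratio is also sufficient. Complements of size $d$ multiply it by $d$.

Several questions are not settled here. Theorem~\ref{thm:lower} and Remark~\ref{rem:small} leave out the range $d/2<r<d$. For a fixed number of rounds, our bounds are tight as a function of $n$ but not as a function of $m$, and for finding an allocation they differ by one round. Finally, our bidders solve a fixed-point problem over exponentially many clauses. It would be interesting to reach the same tradeoff with demand queries and polynomial computation.

\end{document}
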